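# One Conditional Premise Makes Inference of Probabilistic Independence Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger, Paz, and Pearl gave four complete axioms and a polynomial membership algorithm for statements of the form "$X$ is independent of $Y$," written $(X,Y)$. This paper shows that neither result survives the addition of one conditional premise. Given a finite set $\Sigma$ of unconditional statements, it is undecidable whether $\Sigma$, together with "$X$ is independent of $Y$ given $Z$," implies $(X,Y)$. The valid implications are not even recursively enumerable. This holds when $Y$ and $Z$ are fixed sets of 30 and 60 variables, and for every class of distributions that contains all strictly positive distributions on finite domains; the domain sizes are not bounded in advance. Over finite or arbitrary domains, one fixed functional dependency has the same effect as the conditional premise. In contrast, over these domains a fixed finite set of conditional independence premises, each on three disjoint sets, leaves the membership problem polynomial.

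## 1. Introduction

Suppose that an investigator has recorded which groups of variables in a study are independent of one another, and wishes to know what else follows from the record. As long as nothing is conditioned upon, the task is easy. Suppose now that the record has one further entry: two groups are independent once a few background variables are held fixed. This paper is concerned with the cost of that entry.

For disjoint finite sets of variables, the *marginal statement* $(X,Y)$ and the *conditional statement* $(X,Y\mid Z)$ assert, respectively, that

$$P(X,Y)=P(X)\,P(Y),\qquad P(X,Y\mid Z)=P(X\mid Z)\,P(Y\mid Z).$$

Geiger, Paz, and Pearl (1991) proved that four axioms derive every marginal consequence of a set $\Sigma$ of marginal statements, and that such consequences can be recognized in polynomial time. We add one conditional premise and ask only whether its condition may be dropped:

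$$\text{Does }\ \Sigma\cup\{(X,Y\mid Z)\}\ \text{ logically imply }\ (X,Y)\,? \tag{1}$$

When domain sizes are not bounded, no algorithm answers (1), and no effective system of axioms derives exactly its valid cases. This is so even for fixed sets $Y$ and $Z$, and even if only strictly positive distributions on finite domains are admitted.

The proof has three steps. Section 2 converts the word problem for finite semigroups into a question about the traces of operators that satisfy quadratic equations. Section 3 translates the equations into marginal statements, and extracts a solution from every distribution that satisfies the premises of (1). Section 4 goes the other way, building a distribution from a matrix solution. Section 5 extends the result to one fixed functional dependency and to thirty premises with two conditioning variables each. It also shows that the problem returns to polynomial time if $X$ is fixed along with $Y$ and $Z$.

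Conditional independence has no finite complete axiomatization (Studený, 1992), and its implication problem is undecidable (Li, 2023; Kühne and Yashfe, 2022). Li (2024) sharpened this to the premises supplied by two Bayesian networks, and to two mutual independence assertions together with a list of functional dependencies. In these reductions both the number of conditional premises and the number of conditioning variables grow with the input. Here they are one and sixty. On the positive side, marginal premises with a conditional conclusion are treated in (Kenig, 2021). *Saturated* statements, which mention every variable, are completely axiomatized in (Malvestuto, 1992; Geiger and Pearl, 1993). Our conditional premise is saturated, so the union of the two classical decidable fragments is undecidable. The use of finite semigroups follows (Herrmann, 1995; Li, 2023), and our placement of each generator at three positions on a triangle resembles the Dowling geometries of (Kühne and Yashfe, 2022).

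## 2. Algebraic Formulation

We write $XY$ for $X\cup Y$. The class of all distributions, on arbitrary measurable domains, is denoted by $PD$. The class of those on finite domains is denoted by $PF$, and the class of strictly positive members of $PF$ by $PF^+$. For a class $\mathbf P$, the notation $\Sigma\models_{\mathbf P}\sigma$ means that $\sigma$ holds in every member of $\mathbf P$ in which $\Sigma$ holds.

**Theorem 1** (Undecidability). *Fix disjoint sets of variables $Y$ and $Z$ with $|Y|=30$ and $|Z|=60$, and let $PF^+\subseteq\mathbf P\subseteq PD$. Consider the pairs $(X;\Sigma)$, where $X$ is a finite set disjoint from $YZ$ and $\Sigma$ is a set of marginal statements over $XYZ$. The set of pairs for which*

$$\Sigma\cup\{(X,Y\mid Z)\}\models_{\mathbf P}(X,Y)$$

*is not recursively enumerable.*

The proof is completed in Section 4. It starts from the following problem.

**Definition.** An *instance* is a list $(v_0,w_0),\dots,(v_q,w_q)$ of pairs of nonempty words over generators $g_1,\dots,g_n$. It is *valid* iff every assignment of the generators in a finite semigroup that satisfies $v_k=w_k$ for $k=1,\dots,q$ also satisfies $v_0=w_0$.

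**Theorem 2** (Gurevich, 1966). *Validity of instances is undecidable.*

The invalid instances can be enumerated by searching through finite semigroups. Hence the valid instances are not recursively enumerable.

We use three standard facts about operators on a complex Hilbert space (Simon, 2005). The eigenspace of a compact operator for a nonzero eigenvalue is finite dimensional. The product of two Hilbert–Schmidt operators with kernels $k,k'$ is of trace class, with trace $\iint k(z,z')k'(z',z)$. The trace of a trace class operator is the sum of its nonzero eigenvalues, counted with algebraic multiplicity (Lidskii's theorem). A reader interested only in finite domains may read "matrix" for "operator" throughout.

**Definition.** A *system* is a list $\rho_1,\dots,\rho_m$, $m\ge2$, of equations of the form $cd=c'd'$ between noncommuting symbols. Three distinct symbols $t,\alpha,\beta$ are distinguished. Let $A_j$ consist of $t$ and of all symbols that occur both in $\rho_1,\dots,\rho_j$ and in $\rho_j,\dots,\rho_m$. The system is *narrow* iff

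$$|A_j|\le6\quad(j\le m),\qquad |A_j\cup A_{j+1}|\le7\quad(j<m),\qquad \alpha,\beta\in A_m .$$

The symbols of $\rho_j$ belong to $A_j$, and the indices $j$ for which a given symbol belongs to $A_j$ form an interval.

**Lemma 3.** *From an instance one can compute a narrow system with the following properties.*

(a) *If the instance is valid, then $\operatorname{tr}\alpha=\operatorname{tr}\beta$ in every solution by trace class operators on a complex Hilbert space.*

(b) *If the instance is invalid, then there is a solution by real square matrices with $t=I$, $\operatorname{tr}\alpha=1$, and $\operatorname{tr}\beta=0$.*

*Proof.* Add a generator $g_{n+1}$. For $u=g_{i_1}\cdots g_{i_r}$ we use the familiar two-letter coding

$$\bar u=ab^{i_1}\,ab^{i_2}\cdots ab^{i_r}\,a .$$

To *spell* a word $u_1\cdots u_r$ over $\{a,b\}$, put $c_1=u_1$, introduce new symbols $c_2,\dots,c_r$, and list the equations $c_{i-1}u_i=t\,c_i$ for $i=2,\dots,r$. Call $c_r$ the *name* of the word. By induction, every solution satisfies

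$$u_1\cdots u_r=t^{r-1}c_r. \tag{2}$$

The system is listed in the following order.

1. Write $at=ta$ and $bt=tb$.
2. For $k=1,\dots,q$, spell $\bar v_k$, spell $\bar w_k$, and write $tc=tc'$, where $c,c'$ are the two names.
3. Spell $v=\overline{v_0g_{n+1}}$ with name $\alpha$, and $w=\overline{w_0g_{n+1}}$ with name $\beta$.
4. Write $\alpha t=t\alpha$ and $\beta t=t\beta$. Then write $\alpha\alpha=d_1t$, $\beta\beta=d_2t$, $\alpha\beta=d_3t$, and $\beta\alpha=d_4t$, with new symbols $d_1,\dots,d_4$.

Each $A_j$ has at most three members besides $t,a,b$. Each equation after the first introduces at most one symbol, and the last contains $\alpha$ and $\beta$. Thus the system is narrow.

(a) Let $V$ be the eigenspace of $t$ for an eigenvalue $\zeta\ne0$. It is finite dimensional, and it is preserved by $a,b,\alpha,\beta$, which commute with $t$. Let $a',b'$ be the restrictions of $a/\zeta,b/\zeta$ to $V$. If $\bar v_k,\bar w_k$ have lengths $r,r'$, then Step 2 and Eq. (2) give $t^{r'}\bar v_k=t^r\bar w_k$. Restricting to $V$, we obtain

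$$\bar v_k(a',b')=\bar w_k(a',b'),\qquad k=1,\dots,q.$$

Let $G_i$ be the restriction of $a'(b')^i$ to the range of $a'$, which it preserves. For every word $u$ we have $\bar u(a',b')=u(G)\,a'$. Hence $v_k(G)=w_k(G)$ for $k\ge1$.

It follows that $v_0(G)=w_0(G)$, by the argument of (Mal'cev, 1940). Indeed, the entries of the matrices $G_i$ generate a finitely generated subring of $\mathbb C$, and every nonzero element of such a ring remains nonzero in some finite quotient field. A nonzero entry of $v_0(G)-w_0(G)$ would therefore refute the instance in a finite semigroup of matrices.

Consequently $v(a',b')=w(a',b')$. By Eq. (2), the restrictions of $\alpha$ and $\beta$ to $V$ are $\zeta v(a',b')$ and $\zeta w(a',b')$. Thus $D=\alpha-\beta$ annihilates every eigenvector of $t$ with a nonzero eigenvalue.

By Step 4, $D$ commutes with $t$ and

$$D^2=(d_1+d_2-d_3-d_4)\,t.$$

Suppose $D$ has a nonzero eigenvalue. Its eigenspace is finite dimensional and preserved by $t$, so it contains an eigenvector $\xi$ of $t$. Since $D^2\xi\neq0$, we have $t\xi\ne0$. But then $D\xi=0$, a contradiction. Lidskii's theorem now gives $\operatorname{tr}D=0$.

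(b) Take a finite semigroup that refutes the instance, and adjoin an identity $1$. For $1\le i\le n$, let $R_i$ be the matrix, indexed by this monoid, whose $(x,y)$ entry is $1$ if $xg_i=y$ and $0$ otherwise. Let $R_0=I$. Let $R_{n+1}$ have a single nonzero entry, a $1$ in row $v_0$ and column $1$. Then

$$\operatorname{tr}\big(v_0(R)R_{n+1}\big)=1,\qquad \operatorname{tr}\big(w_0(R)R_{n+1}\big)=0 .$$

Use block matrices with blocks numbered $0,\dots,n+1$. Let $C$ be the block column with entries $R_0,\dots,R_{n+1}$, and let $H$ be the block row $(I,0,\dots,0)$. Put $a=CH$, and let $b$ have $I$ in the blocks $(i,i+1)$ and $0$ elsewhere. Since $Hb^iC=R_i$, we have

$$\bar u(a,b)=C\,u(R)\,H,\qquad \operatorname{tr}\bar u(a,b)=\operatorname{tr}u(R).$$

Put $t=I$, and give each remaining symbol the value dictated by the equation that introduces it. This is the required solution. ∎

## 3. The Reduction Algorithm

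Fix a narrow system $\rho_1,\dots,\rho_m$. The reduction represents an operator as a product of three factors placed around a triangle. Each factor belongs to a subset of $X$, and the three subsets partition $X$. There is one partition for each equation. Since only boundedly many symbols are needed at a time, a fixed set of switches can select among them.

**The fixed variables.** There are three *positions* $i=0,1,2$, counted modulo 3. Position $i$ has two variables $l_i,r_i$ and nine *switches*. Each switch $s$ has variables $h_s,e_s,y_s$. There are three further variables $p_0,p_1,p_2$. Put

$$Y=\{p_i\}_i\cup\{y_s\}_s,\qquad Z=\{l_i,r_i\}_i\cup\{h_s,e_s\}_s .$$

Thus $|Y|=30$ and $|Z|=60$. The *parents* of $y_s$ are $h_s,e_s$, and those of $p_i$ are $r_i,l_{i+1}$. A member of $Y$ and its parents form a *family*. The thirty families partition $YZ$.

A *setting* $\omega$ assigns bits to some of the switches. The *probe* of a switch $s$ is $y_s$ if its bit is $0$, and $h_s$ if its bit is $1$. The set of probes of $\omega$ is denoted by $\Pi(\omega)$. A setting of the nine switches of a position is written $(\kappa,\tau,\eta)$. Here the *code* $\kappa$ and the *tag* $\tau$ are four-bit numbers, and the *flag* $\eta$ is one bit. The *joint setting* $(\kappa,\kappa',\tau,\eta)$ of positions $i,i+1$ gives $(\kappa,\tau,\eta)$ to position $i$ and $(\kappa',0,0)$ to position $i+1$.

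**Pieces and letters.** Let

$$X=\{x_{jk}:0\le j\le k\le m,\ k\ne j+1\}.$$

For $0\le j\le m$, let $S_j$ consist of the variables that have $j$ as a subscript. For $1\le j\le m$, let $C_j=X-S_{j-1}S_j$. These indexed sets are the *pieces*. The piece $S_j$ is at position $0$ for even $j$ and at position $2$ for odd $j$. Every $C_j$ is at position $1$. *Frame* $j$ consists of $S_{j-1},C_j,S_j$, one piece at each position. A piece lies in one frame or in two consecutive frames.

A *letter* $\lambda=[T,c]$ consists of a piece $T=T_\lambda$ and a symbol $c\in A_j$, for some frame $j$ that contains $T$. Its position is that of $T$. Each piece carries at most seven letters. If $T_0,T_1,T_2$ are the pieces of frame $m$, indexed by position, the four *special* letters are

$$\lambda_\alpha=[T_0,\alpha],\quad \lambda_\beta=[T_0,\beta],\quad \lambda_1=[T_1,t],\quad \lambda_2=[T_2,t].$$

Give code $1$ to $\lambda_\beta$ and code $0$ to the other three. The remaining letters of each piece receive distinct codes from one of the lists $2,\dots,8$ and $9,\dots,15$. Successive pieces at the same position use the two lists alternately.

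A letter $\lambda$ at position $i$ with code $\kappa$ has the setting $\omega_\lambda=(\kappa,0,0)$ and the *block*

$$B(\lambda)=T_\lambda\cup\Pi(\omega_\lambda)\cup\{l_i,r_i\}.$$

For $c\in\{\alpha,\beta\}$, let $\omega_c$ be the setting of all 27 switches given by $\lambda_c,\lambda_1,\lambda_2$. All bits of $\omega_\alpha$ are $0$.

**Lemma 4.** (a) *The pieces of a frame are nonempty and partition $X$.*

(b) *No piece contains another piece at the same position.*

(c) *Let $Q$ be a piece, and let $i$ be a position other than that of $Q$. Distinct letters at position $i$ whose pieces are disjoint from $Q$ have distinct codes.*

(d) *No other letter at the position of a special letter has its code.*

*Proof.* The variable $x_{kk}$ lies in $S_j$ iff $k=j$, and in $C_j$ iff $k\notin\{j-1,j\}$. For $j\neq k$, the pieces $S_j$ and $S_k$ are disjoint iff $|j-k|=1$. Since $m\ge2$, these facts give (a) and (b). They also show that pieces at different positions are disjoint only if they share a frame. The letters in (c) therefore lie on one piece, or on two successive pieces at position $i$. Now (c) and (d) follow from the choice of codes. ∎

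**Rules and routes.** A *pair* $\lambda\mu$ consists of letters at positions $i$ and $i+1$ whose pieces share a frame. The third piece $Q$ of that frame is the *complement* of the pair, so that $T_\lambda T_\mu=X-Q$. For each frame $j$, with pieces $T_0,T_1,T_2$, we introduce the *rules*

$$[T_i,c]\,[T_{i+1},t]\approx[T_i,t]\,[T_{i+1},c]\qquad(i=0,1;\ c\in A_j-\{t\}), \tag{3.a}$$

$$[T_2,c]\,[T_0,d]\approx[T_2,c']\,[T_0,d']\qquad(\rho_j\text{ is }cd=c'd'), \tag{3.b}$$

$$[T_i,t]\,[T_{i+1},t]\approx[T'_i,t]\,[T'_{i+1},t]\qquad(j<m). \tag{3.c}$$

In (3.c), $T'_0,T'_1,T'_2$ are the pieces of frame $j+1$, and $i\in\{0,1\}$ is chosen so that the shared piece $S_j$ is at position $i+2$.

The two sides of a rule have the same complement. A piece is the complement of at most $5+5+1$ rules, so we can give distinct tags to the rules with a given complement.

Consider a rule with tag $\tau$ whose sides have codes $\kappa,\kappa'$ and $\hat\kappa,\hat\kappa'$. Its *route* is the sequence of joint settings

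$$\begin{aligned}(\kappa,\kappa',0,0)&\to(\kappa,\kappa',\tau,0)\to(\kappa,\kappa',\tau,1)\\&\to(\hat\kappa,\hat\kappa',\tau,1)\to(\hat\kappa,\hat\kappa',\tau,0)\to(\hat\kappa,\hat\kappa',0,0),\end{aligned} \tag{4}$$

where each arrow is carried out by changing the differing bits one at a time. Each such change is a *move*.

**Algorithm Reduction.** Given a narrow system, output $X$ and the set $\Sigma$ of the following marginal statements.

1. For each $y\in Y$, with parents $z,z'$,
$$(z,z')\quad\text{and}\quad(yzz',\ YZ-\{y,z,z'\}). \tag{5.a}$$
2. For each pair $\lambda\mu$, and for each $c\in\{\alpha,\beta\}$,
$$\big(B(\lambda),B(\mu)\big)\quad\text{and}\quad\big(B(\lambda_c)B(\lambda_1),\,B(\lambda_2)\big). \tag{5.b}$$
3. For each rule, at positions $i,i+1$ and with complement $Q$, and for each move of its route,
$$\big(e_s,\ (X-Q)\cup\Pi(\omega)\cup\{h_s,l_i,p_i,r_{i+1}\}\big), \tag{5.c}$$
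where $s$ is the switch that changes and $\omega$ is the setting of the other seventeen switches of the two positions.
4. Finally,
$$\big(X,\ \Pi(\omega_\beta)\cup\{p_0,p_1,p_2\}\big). \tag{5.d}$$

We first show that these statements enforce the equations. For the rest of this section, let $P\in PD$ satisfy $\Sigma$ and $(X,Y\mid Z)$. By (5.a), the families are mutually independent, and so are the members of $Z$.

Choose a bounded measurable real function $\varphi_u$ of each variable $u\in XY$, and write $\varphi_T=\prod_{u\in T}\varphi_u$. For $y\in Y$, let $f_y$ be the conditional expectation of $\varphi_y$ given the parents of $y$. For a switch $s$, put

$$\bar f_s(h_s)=\int f_{y_s}(h_s,e_s)\,dP(e_s).$$

For a setting $\omega$, let $\pi(\omega)$ be the product of $\varphi_{y_s}$ over its switches with bit $0$ and of $\bar f_s$ over those with bit $1$. It is a function of the variables $\Pi(\omega)$.

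**Lemma 5.** *Let $G$ be a bounded measurable function of $XZ$, and let $Y'\subseteq Y$. Then $\mathbf E[G\,\varphi_{Y'}]$ is unchanged when any of the factors $\varphi_y$, $y\in Y'$, are replaced by $f_y$.*

*Proof.* The conditional premise and the independence of the families give

$$\mathbf E[\varphi_{Y'}\mid XZ]=\mathbf E[\varphi_{Y'}\mid Z]=\prod_{y\in Y'}f_y .$$

Hence all factors may be replaced at once. If only some have been replaced, absorb them into $G$ and replace the rest; the same value results. ∎

This is the only use of the conditional premise.

For a letter $\lambda$ at position $i$, define the kernel

$$K_\lambda(l_i,r_i)=\mathbf E\big[\varphi_{T_\lambda}\,\pi(\omega_\lambda)\mid l_i,r_i\big].$$

A bounded kernel $k(z,z')$ defines a Hilbert–Schmidt operator from $L^2(z')$ to $L^2(z)$, where these are the complex $L^2$ spaces of the marginal distributions. Let $F_i$ be the operator with kernel $f_{p_i}(r_i,l_{i+1})$, and put

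$$L_\lambda=K_\lambda F_i:\ L^2(l_{i+1})\to L^2(l_i).$$

**Lemma 6.** *If $\lambda\mu\approx\lambda'\mu'$ is a rule, then $L_\lambda L_\mu=L_{\lambda'}L_{\mu'}$.*

*Proof.* Let the rule be at positions $i,i+1$, with complement $Q$. Fix a bounded measurable function $\theta(l_i,r_{i+1})$. For a joint setting $\omega'$ put

$$J(\omega')=\mathbf E\big[\varphi_{X-Q}\,\pi(\omega')\,\varphi_{p_i}\,\theta\big].$$

Consider a move, with $s$ and $\omega$ as in (5.c), and let $G=\varphi_{X-Q}\,\pi(\omega)\,\varphi_{p_i}\theta$. Then

$$\mathbf E[G\,\varphi_{y_s}]=\mathbf E[G\,f_{y_s}(h_s,e_s)]=\mathbf E[G\,\bar f_s(h_s)].$$

The first equality is Lemma 5. The second holds because, by (5.c), $e_s$ is independent of $G$ and $h_s$ jointly. The outer expressions are the values of $J$ on the two sides of the move. Thus $J$ is constant along the route.

At the start of the route, replace $\varphi_{p_i}$ by $f_{p_i}$ and condition on $l_i,r_i,l_{i+1},r_{i+1}$. Since $B(\lambda)$ and $B(\mu)$ are independent,

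$$J=\mathbf E\big[K_\lambda(l_i,r_i)\,f_{p_i}(r_i,l_{i+1})\,K_\mu(l_{i+1},r_{i+1})\,\theta(l_i,r_{i+1})\big].$$

At the end of the route the same formula holds with $\lambda',\mu'$. The four variables are independent and $\theta$ is arbitrary, so $K_\lambda F_iK_\mu=K_{\lambda'}F_iK_{\mu'}$. Multiplying on the right by $F_{i+1}$ proves the lemma. ∎

**Theorem 7.** *If the system comes from a valid instance by Lemma 3, then $\Sigma\cup\{(X,Y\mid Z)\}\models_{PD}(X,Y)$.*

*Proof.* In frame $j$, with pieces $T_0,T_1,T_2$, abbreviate $L_{[T_i,c]}$ to $c_i$. For $c\in A_j$, Lemma 6 and rules (3.a) allow us to define

$$M_c=c_0t_1t_2=t_0c_1t_2=t_0t_1c_2 . \tag{6}$$

This is a trace class operator on $L^2(l_0)$.

The operator $M_c$ does not depend on the frame. Since $c$ belongs to $A_j$ for an interval of indices, it suffices to compare consecutive frames. If they share the piece at position 2, then $c_2$ is the same in both, and so is $t_0t_1$ by (3.c). If they share the piece at position 0, then $c_0$ is the same in both, and so is $t_1t_2$. In either case Eq. (6) gives the same operator.

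If $\rho_j$ is $cd=c'd'$, rule (3.b) in frame $j$ yields

$$M_cM_d=t_0t_1(c_2d_0)t_1t_2=t_0t_1(c'_2d'_0)t_1t_2=M_{c'}M_{d'} .$$

The operators $M_c$ therefore solve the system. By Lemma 3(a), $\operatorname{tr}M_\alpha=\operatorname{tr}M_\beta$.

Let $c\in\{\alpha,\beta\}$. By (5.b), the blocks of $\lambda_c,\lambda_1,\lambda_2$ are mutually independent. Replacing each $\varphi_{p_i}$ by $f_{p_i}$ and conditioning on the six variables $l_i,r_i$, we find

$$\mathbf E\big[\varphi_X\,\pi(\omega_c)\,\varphi_{p_0}\varphi_{p_1}\varphi_{p_2}\big]
=\mathbf E\big[K_{\lambda_c}f_{p_0}K_{\lambda_1}f_{p_1}K_{\lambda_2}f_{p_2}\big]=\operatorname{tr}M_c .$$

For $c=\alpha$, the left side is $\mathbf E[\varphi_X\varphi_Y]$. For $c=\beta$, statement (5.d) factors it as

$$\mathbf E[\varphi_X]\cdot\mathbf E[\pi(\omega_\beta)\varphi_{p_0}\varphi_{p_1}\varphi_{p_2}].$$

The second factor equals $\mathbf E[\varphi_Y]$, because the families are independent and $\bar f_s$ has the same mean as $\varphi_{y_s}$. Hence $\mathbf E[\varphi_X\varphi_Y]=\mathbf E[\varphi_X]\,\mathbf E[\varphi_Y]$. Taking the $\varphi_u$ to be arbitrary indicators proves $(X,Y)$. ∎

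## 4. The Refuting Distribution

An independence statement constrains every subset of the variables it mentions. We must therefore check that $\Sigma$ imposes nothing that would exclude a matrix solution of the system.

**Theorem 8.** *If the system comes from an invalid instance by Lemma 3, then there are distributions $P\in PF$ and $P^+\in PF^+$ that satisfy $\Sigma$ and $(X,Y\mid Z)$ but violate $(X,Y)$. In $P$, each member of $Y$ is a function of its parents.*

*Proof.* Let $M_c$ now denote the $N\times N$ matrices given by Lemma 3(b). Thus $M_t=I$, $\operatorname{tr}M_\alpha=1$, and $\operatorname{tr}M_\beta=0$.

Let the members of $Z$ be independent. The variables $l_i,r_i$ are uniform on $\{\pm1,\dots,\pm N\}$, and $h_s$ is uniform on $\{\pm1\}$. The variable $e_s$ equals $1$ with probability $3/4$ and $-1$ otherwise. Put

$$y_s=h_se_s,\qquad p_i=\begin{cases}\operatorname{sgn}(r_il_{i+1})&\text{if }|r_i|=|l_{i+1}|,\\0&\text{otherwise.}\end{cases}$$

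For $1\le u,v\le N$ we then have

$$\mathbf E\big[\operatorname{sgn}(r_il_{i+1})\,\mathbf 1\{|r_i|=u,\ |l_{i+1}|=v\}\ \big|\ p_i\big]=\frac{p_i}{N}\,\mathbf 1\{u=v\}. \tag{7}$$

For each switch, define

$$\gamma_s^0=\frac{h_s(2e_s-1)}3=\frac{y_s(2-e_s)}3,\qquad \gamma_s^1=\frac{h_s(4-2e_s)}3=\frac{y_s(4e_s-2)}3 .$$

The variable $e_s$ has mean $1/2$ and is independent of each of $h_s$ and $y_s$ separately. Hence both functions have mean zero, and

$$\begin{gathered}\mathbf E[\gamma_s^0\mid y_s]=y_s/2,\qquad \mathbf E[\gamma_s^1\mid y_s]=0,\\ \mathbf E[\gamma_s^0\mid h_s]=0,\qquad \mathbf E[\gamma_s^1\mid h_s]=h_s,\qquad \gamma_s^0+\gamma_s^1=h_s .\end{gathered} \tag{8}$$

For a matrix $M$ and a setting $\omega$ of position $i$, put

$$\langle M,\omega\rangle_i=\operatorname{sgn}(l_ir_i)\,M(|l_i|,|r_i|)\prod_s\gamma_s^{\omega(s)},$$

where $s$ ranges over the switches of that position. For a letter $\lambda=[T,c]$ at position $i$, put $\psi_\lambda=\langle M_c,\omega_\lambda\rangle_i$.

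Let $Q$ be a piece at position $i+2$. A joint setting $(\kappa,\kappa',\tau,\eta)$ of positions $i,i+1$ may *select* a pair for $Q$. If $\eta=0$, it selects the pair with complement $Q$ and codes $\kappa,\kappa'$, if there is one; this pair is unique by Lemma 4(c). If $\eta=1$, it selects the left side of the rule with complement $Q$ and tag $\tau$, if there is one. By (4), every setting on the route of a rule selects, for its complement, one of the two sides of that rule.

We now list *terms*. A term has a nonempty *support* $T\subseteq X$ and a *coefficient* $\psi$, which is a function of $Z$.

(i) Each letter $\lambda$ gives a term with support $T_\lambda$ and coefficient $\psi_\lambda$.

(ii) Whenever $(\kappa,\kappa',\tau,\eta)$ selects for $Q$ a pair with symbols $c,d$, there is a term with support $X-Q$ and coefficient
$$\langle M_c,(\kappa,\tau,\eta)\rangle_i\ \langle M_d,(\kappa',0,0)\rangle_{i+1}.$$

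(iii) Each $c\in\{\alpha,\beta\}$ gives a term with support $X$ and coefficient $\psi_{\lambda_c}\psi_{\lambda_1}\psi_{\lambda_2}$.

Terms of these types *occupy* one, two, and three positions, respectively. A term assigns a bit to every switch of the positions it occupies.

Let the members of $X$ take values $\pm1$, and write $\chi_T$ for the product of the variables in $T$. Define

$$P(X\mid YZ)=2^{-|X|}\Big(1+\sum_{\text{terms}}\delta^{|T|}\chi_T\,\psi\Big),$$

with $\delta>0$ so small that all values are positive. They sum to one, because every support is nonempty. The right side does not involve $Y$, so $(X,Y\mid Z)$ holds. For $V\subseteq X$ and $O\subseteq YZ$,

$$P(V\mid O)=2^{-|V|}\Big(1+\sum_{\text{terms with }T\subseteq V}\delta^{|T|}\chi_T\,\mathbf E[\psi\mid O]\Big). \tag{9}$$

Call a term *visible* if $T\subseteq V$ and $\mathbf E[\psi\mid O]$ is not identically zero. Since the families are independent, a term is invisible in each of the following situations.

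(I1) It occupies a position none of whose switches has a variable in $O$. This is because the functions $\gamma$ have mean zero.

(I2) For some switch, $O$ meets its family only in the probe for one bit, and the term assigns the other bit. This follows from Eq. (8).

(I3) It occupies exactly one of the positions $i,i+1$, and $O$ contains neither $r_i$ nor $l_{i+1}$. Indeed, negating both $r_i$ and $l_{i+1}$ preserves $O$ and the distribution of $Z$, but negates $\psi$.

We examine the statements of $\Sigma$ in turn.

*Case 1. Statements* (5.a). These hold by construction.

*Case 2. Statements* (5.b). Write $O_\lambda=B(\lambda)-T_\lambda$.

*Case 2.1. The statement belongs to a pair $\lambda\mu$ with complement $Q$.* Take $V=X-Q$ and $O=O_\lambda O_\mu$. By (I1), no visible term occupies the position of $Q$. By (I2) and Lemma 4(c), the only terms of type (i) that can be visible are those of $\lambda$ and $\mu$.

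A visible term of type (ii) has support $X-Q'\subseteq X-Q$, with $Q'$ at the position of $Q$. Lemma 4(b) gives $Q'=Q$. By (I2), its joint setting consists of $\omega_\lambda$ and $\omega_\mu$, so its coefficient is $\psi_\lambda\psi_\mu$. This term is present in the list. The functions $\psi_\lambda,O_\lambda$ and the functions $\psi_\mu,O_\mu$ depend on disjoint subsets of $Z$. Thus Eq. (9) becomes

$$P(V\mid O)=\prod_{\nu\in\{\lambda,\mu\}}2^{-|T_\nu|}\Big(1+\delta^{|T_\nu|}\chi_{T_\nu}\,\mathbf E[\psi_\nu\mid O_\nu]\Big). \tag{10}$$

Since $O_\lambda$ and $O_\mu$ are independent, so are the two blocks.

*Case 2.2. The statement belongs to $\lambda_c,\lambda_1,\lambda_2$.* Take $V=X$ and $O=O_{\lambda_c}O_{\lambda_1}O_{\lambda_2}$. By (I2), at each position it occupies, a visible term has tag $0$, flag $0$, and the code of the given special letter. By Lemma 4(d), seven terms meet this requirement: those of the three letters, those of the three pairs they form, and the term of type (iii) for $c$. Their coefficients are the seven nonempty products of $\psi_{\lambda_c},\psi_{\lambda_1},\psi_{\lambda_2}$, and their supports are the corresponding unions of pieces. Hence Eq. (10) holds with three factors, and the three blocks are mutually independent.

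*Case 3. Statements* (5.c). Take $V=X-Q$ and

$$O=\Pi(\omega)\cup\{e_s,h_s,l_i,p_i,r_{i+1}\}.$$

By (I1) and (I3), a visible term occupies exactly the positions $i,i+1$. By Lemma 4(b), it is a term of type (ii) for $Q$. By (I2), it belongs to one of the two joint settings of the move.

Both settings select sides of the rule. The product $M_cM_d$ of the matrices of a side is the same for both sides. For (3.b) this is the equation $\rho_j$, and for (3.a) and (3.c) it follows from $M_t=I$. By Eq. (7), the sum of $\mathbf E[\psi\mid O]$ over the two terms is therefore

$$(\gamma_s^0+\gamma_s^1)\cdot\frac{p_i}{N}\operatorname{sgn}(l_ir_{i+1})\,(M_cM_d)(|l_i|,|r_{i+1}|)\cdot\prod_{s'}\mathbf E\big[\gamma_{s'}^{\omega(s')}\mid\Pi(\omega)\big],$$

where $s'$ ranges over the other seventeen switches. Since $\gamma_s^0+\gamma_s^1=h_s$, the distribution $P(V\mid O)$ does not depend on $e_s$. Moreover, $e_s$ is independent of $O-\{e_s\}$. These two facts give (5.c).

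*Case 4. Statement* (5.d). For $c\in\{\alpha,\beta\}$, take $V=X$ and $O=\Pi(\omega_c)\cup\{p_0,p_1,p_2\}$. By (I3), a visible term occupies all three positions. By (I2), it is the term of type (iii) for $c$. Three applications of Eq. (7) give

$$\mathbf E[\psi\mid O]=\frac{p_0p_1p_2}{N^3}\,\operatorname{tr}M_c\ \prod_s\mathbf E\big[\gamma_s^{\omega_c(s)}\mid\Pi(\omega_c)\big]. \tag{11}$$

For $c=\beta$ this vanishes, which proves (5.d).

Thus $P$ satisfies $\Sigma$. For $c=\alpha$ we have $O=Y$, and Eqs. (8), (9), and (11) give

$$P(X\mid Y)=2^{-|X|}\big(1+\varepsilon\,\chi_X\chi_Y\big),\qquad \varepsilon=2^{-27}N^{-3}\delta^{|X|}>0 .$$

Hence $\mathbf E[\chi_X\chi_Y]=\varepsilon\,\mathbf E[\chi_Y^2]>0$, whereas $\mathbf E[\chi_Y]=0$. So $P$ violates $(X,Y)$.

To obtain $P^+$, treat each $y\in Y$ independently: keep its value with probability $1/2$, and otherwise redraw it uniformly from its domain. Since $P(XZ)$ is strictly positive, so is $P^+$. Independent noise on single variables preserves every marginal statement. The premise $(X,Y\mid Z)$ still holds, because $Y$ is generated from $Z$ and the noise alone. A redrawn value has mean zero, so $\mathbf E[\chi_X\chi_Y]$ and $\mathbf E[\chi_Y]$ are both multiplied by $2^{-30}$. Thus $P^+$ violates $(X,Y)$ as well. ∎

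*Proof of Theorem 1.* Apply Lemma 3 and Algorithm Reduction to an instance. By Theorems 7 and 8, the resulting implication holds in $\mathbf P$ iff the instance is valid. The valid instances are not recursively enumerable. ∎

*Remarks.* 1. No sound proof system with mechanically checkable finite derivations is complete for (1) in any of these classes. Infinitely many axioms, or auxiliary variables, do not help.

2. In the refuting distributions, $p_0,p_1,p_2$ have three values, and every other variable except the six $l_i,r_i$ has two. Some unbounded domain is necessary, because for prescribed finite domains (1) is a sentence of the decidable theory of the real field. For the same reason, no computable function of the input bounds the domain sizes needed for a finite counterexample.

3. The numbers 30 and 60 have not been optimized. The least size of $Z$ for which (1) is undecidable is not determined here.

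## 5. Extensions

In Theorem 1 the conditional premise depends on the input through the set $X$. In this section we examine what happens when the additional knowledge is fixed altogether. The answer for functional dependencies differs from the answer for conditional statements.

**Definition.** The *functional dependency* $Z\to Y$ holds iff $Y$ is almost surely a measurable function of $Z$.

**Theorem 9** (One fixed functional dependency). *Let $Y,Z$ be as in Theorem 1, and let $PF\subseteq\mathbf P\subseteq PD$. The valid implications*

$$\Sigma\cup\{Z\to Y\}\models_{\mathbf P}\sigma,$$

*where $\Sigma\cup\{\sigma\}$ is a finite set of marginal statements that may involve additional variables, are not recursively enumerable.*

*Proof.* Use the same reduction, with $\sigma=(X,Y)$. Since $Z\to Y$ implies $(X,Y\mid Z)$, Theorem 7 applies to valid instances. For invalid instances, the distribution $P$ of Theorem 8 satisfies $Z\to Y$. ∎

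The conditioning set of size sixty can also be traded for a fixed number of conditioning sets of size two.

**Theorem 10.** *Theorem 1 remains true when $(X,Y\mid Z)$ is replaced by the thirty premises*

$$\big(y,\ XYZ-\{y,z,z'\}\ \big|\ zz'\big),$$

*where $y\in Y$ and $z,z'$ are its parents.*

*Proof.* List $Y$ as $y^1,\dots,y^{30}$. By weak union and decomposition, the new premises imply $(X,y^k\mid Zy^1\cdots y^{k-1})$ for each $k$. The chain rule then gives $(X,Y\mid Z)$, so Theorem 7 applies. The distribution $P^+$ satisfies the new premises, since it generates each $y$ from its parents and private noise. ∎

We now show that a fixed set of conditional statements, each on three disjoint sets, is harmless. Let $\mathbf{cl}(\Sigma)$ be the closure of $\Sigma$ under the four axioms of (Geiger, Paz, and Pearl, 1991). We use three results of that paper. The axioms are sound, and membership in $\mathbf{cl}(\Sigma)$ is decidable in polynomial time. Moreover, the proof of its Theorem 3 shows the following. If $\sigma\notin\mathbf{cl}(\Sigma)$, then deleting variables from $\sigma$ yields a statement $\sigma'\notin\mathbf{cl}(\Sigma)$ whose *parity distribution* satisfies $\Sigma$ and violates $\sigma'$. This is the uniform distribution on the binary assignments in which the variables of $\sigma'$ have an even sum.

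**Theorem 11** (Fixed conditional premises). *Let $\mathbf P$ be $PD$, $PF$, or $PF^+$, and let $\Delta$ be a fixed finite set of conditional statements, each on three disjoint sets. There is a polynomial algorithm that decides, for a finite set $\Sigma\cup\{\sigma\}$ of marginal statements, whether $\Sigma\cup\Delta\models_{\mathbf P}\sigma$.*

*Proof.* Let $V$ be the set of variables of $\Delta$. Let $\Sigma(V)$ be obtained from $\Sigma$ by deleting all other variables from its statements. Let $\Gamma$ be the set of marginal statements over $V$ implied in $\mathbf P$ by $\Sigma(V)\cup\Delta$. We claim that

$$\Sigma\cup\Delta\models_{\mathbf P}\sigma\qquad\text{iff}\qquad\sigma\in\mathbf{cl}(\Sigma\cup\Gamma).$$

The "if" part is soundness. For the converse, suppose $\sigma\notin\mathbf{cl}(\Sigma\cup\Gamma)$, and choose $\sigma'$ as above for $\Sigma\cup\Gamma$. It suffices to find a member of $\mathbf P$ that satisfies $\Sigma\cup\Delta$ and violates $\sigma'$.

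*Case 1. All variables of $\sigma'$ lie in $V$.* Since $\sigma'\notin\Gamma$, some distribution in $\mathbf P$ over $V$ satisfies $\Sigma(V)\cup\Delta$ and violates $\sigma'$. Extend it by independent fair coins. The extension satisfies $\Sigma$.

*Case 2. Some variable of $\sigma'$ lies outside $V$.* In the parity distribution the members of $V$ are mutually independent, so $\Delta$ holds. Flip every variable independently with probability $1/4$. The resulting distribution is strictly positive and still satisfies $\Sigma\cup\Delta$. The parities of the two sides of $\sigma'$ remain correlated, so $\sigma'$ is violated.

This proves the claim. Since $V$ is fixed, there are finitely many possibilities for $\Sigma(V)$, and the corresponding sets $\Gamma$ form a finite table. The algorithm looks up $\Gamma$ and tests whether $\sigma\in\mathbf{cl}(\Sigma\cup\Gamma)$. ∎

The table exists for each $\Delta$, but by Theorem 1 it cannot be computed from $\Delta$, even when $\Delta$ has one member.

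For the three classes of Theorem 11, Theorem 1 is therefore best possible in two respects. It uses one conditional premise, and with none the problem is polynomial. One of the three sets in that premise is allowed to grow, and with all three fixed the problem is again polynomial.

Finally, consider the *consistency problem*, which asks whether a list of independence statements and negated statements is satisfied by some distribution. For marginal statements, Geiger, Paz, and Pearl reduced it to membership. Theorem 1 shows that it is undecidable in $PD$, $PF$, and $PF^+$ for lists consisting of marginal statements, one negated marginal statement, and one statement conditioned on sixty variables.

## References

GEIGER, D., PAZ, A., AND PEARL, J. (1991), Axioms and algorithms for inferences involving probabilistic independence, *Inform. and Comput.* **91**, No. 1, 128–141.

GEIGER, D., AND PEARL, J. (1993), Logical and algorithmic properties of conditional independence and graphical models, *Ann. Statist.* **21**, No. 4, 2001–2021.

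GUREVICH, Y. (1966), The word problem for some classes of semigroups, *Algebra i Logika* **5**, 25–35. [In Russian]

HERRMANN, C. (1995), On the undecidability of implications between embedded multivalued database dependencies, *Inform. and Comput.* **122**, 221–235; corrigendum, **204** (2006), 1847–1851.

KENIG, B. (2021), Approximate implication with d-separation, arXiv:2105.14463.

KÜHNE, L., AND YASHFE, G. (2022), On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

LI, C. T. (2023), Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Trans. Inform. Theory* **69**, No. 6, 3493–3510; arXiv:2205.11461.

LI, C. T. (2024), A pair of Bayesian network structures has undecidable conditional independencies, arXiv:2405.07107.

MAL'CEV, A. I. (1940), On isomorphic matrix representations of infinite groups, *Mat. Sbornik* **8**, 405–422. [In Russian]

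MALVESTUTO, F. M. (1992), A unique formal system for binary decompositions of database relations, probability distributions, and graphs, *Inform. Sci.* **59**, 21–52.

SIMON, B. (2005), "Trace Ideals and Their Applications," 2nd ed., Amer. Math. Soc., Providence, RI.

STUDENÝ, M. (1992), Conditional independence relations have no finite complete characterization, *in* "Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes," Vol. B, pp. 377–396, Kluwer, Dordrecht.
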